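# Layered Fourier Features: Signal-Relative Precision in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A small kernel discrepancy can be carried by frequencies that random Fourier features rarely draw. Importance sampling repairs this on restricted signal classes. Over all distributions with squared discrepancy at least $1/n$, however, every common iid proposal needs $\Omega(n)$ frequencies for constant relative error, and evaluation is quadratic. This paper removes the obstruction for the Gaussian kernel. I arrange independent frequencies in logarithmically many layers, joined by small random matrices. The resulting feature is unbiased, does not depend on the data, and costs $d\,\mathrm{polylog}(n)$ operations in dimension $d$. Its low-order moments obey Gaussian-process bounds on every signal above an inverse-polynomial floor.

Given a known second-moment bound, weak diffusion residuals, maximum mean discrepancies and kernel Stein discrepancies can then be estimated at the rate $n^{-1/2}$ in $nd\,\mathrm{polylog}(n)$ operations. No condition on dimension, bandwidth, data radius or eigenvalue decay is needed. The features also give regularized spectral approximations of arbitrary Gaussian Gram matrices, with a feature count nearly linear in the statistical dimension. The error bounds extend to Gaussian scale mixtures under a moment condition on the mixing law. For this construction, depth $p$ requires $n^{2/(p+1)}$ frequencies up to factors of $p$ and $\log n$.

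## 1 Introduction

A kernel discrepancy is a signed sum in which almost everything cancels. Its square $q$ can be statistically detectable at order $1/n$ while the summands have order one. An approximation is therefore useful when its error is small relative to $q$.

Anonymous (2026) studies this signal-relative criterion for Weak Schedule Deviation (WSD), a kernel measure of a diffusion model's departure from its own denoising path. For scalar periodic velocities and a fixed bandwidth, that paper shows that $\Theta(\sqrt{\log n}/\varepsilon^2)$ importance-sampled frequencies are necessary and sufficient. It leaves general spectra and high-dimensional fields open. Fast maximum mean discrepancy (MMD) and kernel Stein discrepancy (KSD) methods have a similar limitation. Their guarantees rely on smoothness, tail or spectral conditions (Domingo-Enrich et al., 2023; Choi & Kim, 2024; Chatalic et al., 2025; Kalinke et al., 2026), or their cost grows with the data radius (Phillips & Tai, 2020).

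I show that a polylogarithmic frequency budget suffices for every signal above the sampling floor, in every dimension. A better proposal cannot achieve this. The form of the feature has to change, as Table 1 summarizes.

**Table 1: Depth changes the frequency budget.** The target is Gaussian-kernel MMD from $n$ sample pairs. Extra mean-square error must be at most $\varepsilon^2q^2$ for all pairs of laws with $q\ge1/n$. The bounds hold in every dimension.

| Features | Sampled frequencies |
|---|---|
| Fourier, any common iid proposal | $\Omega(n/\varepsilon^2)$ |
| Layered, fixed depth $p$ | $n^{2/(p+1)}/\varepsilon^2$, up to logarithms |
| Layered, depth $\Theta(\log n)$ | $O(\log^2 n/\varepsilon^2)$ |

The construction writes a Gaussian frequency as a sum of $p$ independent increments and samples $M$ candidates for each. These $pM$ vectors generate $M^p$ frequencies, and a matrix product sums over all of them. The generated frequencies are dependent, but two of them typically share few increments. Gaussian hypercontractivity then prevents them from clustering on any rare set.

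Theorem 1 turns this observation into a moment inequality. Theorem 2 gives the signal-relative budget, and Corollary 1 gives root-$n$ estimation in nearly linear time. Theorem 3 removes the polynomial radius dependence from the oblivious Gaussian-kernel embedding of Ahle et al. (2020). Theorem 4 treats other radial kernels, and Proposition 1 determines the role of depth. Appendix A contains the proofs, and Appendix C attributes the ingredients.

## 2 Model, Features, and Precision Criterion

### 2.1 Symbols and the exact estimator

Fix $d\ge1$ and $h>0$. Let $k(x,x')=\exp\{-|x-x'|^2/(2h^2)\}$, with spectral law $\pi=N(0,h^{-2}I_d)$. Write $\|\cdot\|_s$ for the $L^s(\pi)$ norm.

A *symbol* is a measurable map $\psi:\mathbb R^d\to\mathbb C^{d'}$. It acts on a finite trigonometric sum by

$$\psi\Big[\sum_a c_ae^{i\omega_a\cdot x}\Big]=\sum_ac_a\psi(\omega_a).$$

Put $z_\psi=|\psi|^2$ and $q(\psi)=\|z_\psi\|_1$. For example, $\psi(\omega)=\sum_jw_je^{i\omega\cdot x_j}$ with real weights has $\psi[f]=\sum_jw_jf(x_j)$ and $q(\psi)=w^\top Kw$, where $K$ is the Gram matrix.

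An observation, or *row*, is a random symbol $y$ of one of three types.

| Target | $y(\omega)$ | $y[f]$ |
|---|---|---|
| WSD | $i(\omega\cdot\Delta)e^{i\omega\cdot X}$ | $\Delta\cdot\nabla f(X)$ |
| KSD | $(\sigma(X)+i\omega)e^{i\omega\cdot X}$ | $\sigma(X)f(X)+\nabla f(X)$ |
| MMD | $e^{i\omega\cdot X}-e^{i\omega\cdot X'}$ | $f(X)-f(X')$ |

Here $\Delta$ is the model velocity minus the observed interpolation velocity (Anonymous, 2026), and $\sigma$ is the target score (Liu et al., 2016). In the last row, $X\sim P$ and $X'\sim Q$ (Gretton et al., 2012).

The only distributional assumption is $\mathbb E\,q(y)\le S$ for some $S\in(0,\infty)$. For MMD it always holds, and I take $S=2$. With $\mu=\mathbb Ey$, the squared discrepancy is $q=q(\mu)\le S$. Its exact estimator from $n\ge2$ iid rows is

$$U_n=\frac1{n(n-1)}\sum_{j\ne l}\langle y_j,y_l\rangle_{L^2(\pi)}.$$

### 2.2 Layered features

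Fix a depth $p\ge1$ and a width $M\ge1$. Draw the following independently:

- frequencies $\omega_{j,a}\sim N(0,I_d/(ph^2))$ for $j\le p$ and $a\le M$;
- vectors $u,v\in\mathbb C^M$ and matrices $G_1,\dots,G_{p-1}\in\mathbb C^{M\times M}$, with iid standard complex Gaussian entries.

With $D_j(x)=\mathrm{diag}(e^{i\omega_{j,a}\cdot x})_{a\le M}$, the *layered feature* is

$$f(x)=M^{-p/2}\,u^\top D_p(x)G_{p-1}D_{p-1}(x)\cdots G_1D_1(x)\,v. \tag{1}$$

It uses $pM$ sampled frequencies. A forward and a backward pass compute $f(x)$ and $\nabla f(x)$ in $O(pM(d+M))$ operations.

For iid features $f_1,\dots,f_m$ independent of the rows, set

$$U_n^f=\frac{|\sum_jy_j[f]|^2-\sum_j|y_j[f]|^2}{n(n-1)},\qquad \widehat U=\frac1m\sum_{l=1}^mU_n^{f_l},\qquad \Delta R=\mathbb E(\widehat U-U_n)^2. \tag{2}$$

Signal-relative precision means $\Delta R\le\varepsilon^2q^2$. When $\widehat U$ is unbiased for $U_n$ given the rows, $\Delta R$ is exactly the increase in mean-square error caused by the features.

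## 3 Precision Budgets in Every Dimension

Constants in this section are absolute unless stated otherwise. For an exact complex Gaussian process with covariance $k$, a scalar linear statistic of variance $q$ has $2r$-th absolute moment $r!\,q^r$. Layered features satisfy almost the same bound.

**Theorem 1** (Gaussian-process moments)**.** *Let $r\ge2$ be an integer and $N\ge2$. Suppose $p\ge2r\log N$ and $M\ge4pr$. Every symbol with $\|z_\psi\|_r<\infty$ satisfies*

$$\mathbb E|\psi[f]|^2=q(\psi),\qquad \mathbb E|\psi[f]|^{2r}\le2^{r-1}\,r!\,\max\Big\{q(\psi),\frac{\|z_\psi\|_r}N\Big\}^r. \tag{3}$$

**Spectral concentration enters only through a logarithm.** Ordinary Fourier sampling has relative variance $\|z_\psi\|_2^2/q(\psi)^2-1$. Layered features have relative variance at most three once their depth and width are logarithmic in this ratio.

In particular, take arbitrary points in $\mathbb R^d$ and arbitrary signed weights $w$. Averaging $|\sum_jw_jf(x_j)|^2$ over $m$ features estimates $w^\top Kw$ without bias, with standard deviation at most

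$$2m^{-1/2}\max\big\{w^\top Kw,\ \|w\|_{\ell^1}^2/N\big\}.$$

The cost per point and feature is $O((d+\log N)\log^2N)$.

**Theorem 2** (Signal-relative budget)**.** *Take $p=\lceil4\log(2n)\rceil$ and $M=8p$. For each row type and every row law with $\mathbb E\,q(y)\le S$, the estimator $\widehat U$ is unbiased for $U_n$ given the rows, and*

$$\Delta R\le\frac{36}m\max\{q,S/n\}^2. \tag{4}$$

*Thus, for $0<\varepsilon<1$, the choice $m=\lceil36/\varepsilon^2\rceil$ gives signal-relative precision for all $q\ge S/n$. It uses $O(\varepsilon^{-2}\log^2n)$ frequencies and $O(\varepsilon^{-2}n(d+\log n)\log^2n)$ operations.*

**From relative to additive error.** Constant relative error is too coarse for root-$n$ estimation of a large signal. However, $S/q$ rows and one feature already estimate $q$ with variance $O(q^2)$. Giving each block of that size its own feature reduces the variance without increasing the cost per row. A pilot estimate selects the block size.

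**Corollary 1** (Root-$n$ estimation in nearly linear time)**.** *Suppose the bound $S$ is known, as it always is for MMD. From $2n$ iid rows, one can compute in $O(n(d+\log n)\log^3n)$ operations an estimate $\widehat\theta$ with*

$$\mathbb E(\widehat\theta-\sqrt q)^2\le CS/n.$$

The order $n^{-1/2}$ is minimax for MMD and KSD (Tolstikhin et al., 2016; Cribeiro-Ramallo et al., 2026). By Chebyshev's inequality, thresholding $\widehat\theta$ also gives a test with separation $O(\sqrt{S/n})$ at any fixed level and power.

The higher moments in Theorem 1 control all weight vectors at once.

**Theorem 3** (Spectral approximation)**.** *Let $K$ be the Gaussian Gram matrix of any $n$ points in $\mathbb R^d$. Let $\lambda>0$, $\varepsilon,\delta\in(0,1)$, and $\operatorname{tr}\{K(K+\lambda I)^{-1}\}\le s$ with $1\le s\le n$. Put $\ell=\log(2n/(\varepsilon\delta))$. There are choices*

$$m=O(s\ell^2/\varepsilon^2),\qquad p=O(\ell\log(2+n/\lambda)),\qquad M=O(p\ell),$$

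*depending only on $n,s,\lambda,\varepsilon,\delta$, such that $\widehat K_{jj'}=m^{-1}\sum_l\operatorname{Re}\{f_l(x_j)\overline{f_l(x_{j'})}\}$ satisfies*

$$(1-\varepsilon)(K+\lambda I)\preceq\widehat K+\lambda I\preceq(1+\varepsilon)(K+\lambda I) \tag{5}$$

*with probability at least $1-\delta$.*

**Other radial kernels.** A normalized continuous radial kernel that is positive definite in every dimension is a Gaussian scale mixture (Schoenberg, 1938). Rough kernels include very small bandwidths, at which even a bounded data set has a very large radius. The preceding bounds are uniform in the bandwidth, so they apply to every component.

**Theorem 4** (Scale mixtures)**.** *Let $k(x,x')=\int e^{-t|x-x'|^2/2}\varrho(dt)$ for a probability law $\varrho$ on $(0,\infty)$. Put $\kappa=0$ for MMD and Gram matrices, and $\kappa=1$ for WSD and KSD. Assume*

$$\int(t^{-c}+t^{\kappa+c})\,\varrho(dt)<\infty\quad\text{for some }c>0.$$

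*Then the error bounds of Theorem 2, Corollary 1 and Theorem 3 hold for $k$ with different absolute constants, without exact unbiasedness. Each feature is replaced by a weighted sum of $J$ layered features, which multiplies the cost by $J$. Respectively,*

$$J=O(\log^2(nm)),\qquad J=O(\log^2n),\qquad J=O\big(\log^2(2n+n/(\varepsilon\lambda))\big).$$

*The constants in $J$ depend only on $\varrho$. The weights and bandwidths do not depend on the data.*

Inverse multiquadric kernels satisfy the condition for both values of $\kappa$. All Matérn kernels, including $e^{-|x-x'|}$, satisfy it for $\kappa=0$. Those with smoothness parameter above one also satisfy it for $\kappa=1$.

## 4 Concentrated Signals and the Depth Threshold

Consider Gaussian-kernel MMD over all pairs of laws on $\mathbb R^d$ with $q\ge1/n$. Let $B_p(n,\varepsilon)$ be the smallest frequency count $mpM$ for which depth-$p$ features give signal-relative precision throughout this class.

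**Proposition 1** (Depth threshold)**.** *There are absolute constants $c,C,n_0>0$ such that the following hold for $n\ge n_0$, $0<\varepsilon<1$, and all $d,h$.*

*(a) The importance-weighted Fourier U-statistic, with iid frequencies from any density $\nu$ common to the class and satisfying $\pi\ll\nu$, needs at least $cn/\varepsilon^2$ frequencies.*

*(b) For every $p\ge1$,*

$$c\,p\Big(\frac n{\sqrt{\log n}}\Big)^{2/(p+1)}\le\varepsilon^2B_p(n,\varepsilon)\le C\,p^2\,n^{2/(p+1)}. \tag{6}$$

**One shared increment sets the exponent.** The difficult signal in (b) is a narrow spectral peak near $\sqrt{2\log n}/h$. Two frequencies that share one increment have correlation $1/p$. They hit this peak together about $n^{2/(p+1)}$ times as often as independent frequencies do. Consequently, a polylogarithmic budget requires depth $\Omega(\log n/\log\log n)$, and depth of that order suffices.

## 5 Discussion

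For the kernels treated here, signal-relative precision has nearly linear cost without structural conditions on the signal. The quadratic cost of Fourier sampling comes from evaluating the frequencies one at a time. A layered feature evaluates exponentially many together, and its Gaussian increments keep their dependence under control.

Anonymous (2026) also studies a stricter criterion: preserving the exact estimator's risk at each individual law. That risk can be far below the worst-case scale in Corollary 1. The cost of that criterion in high dimension is not settled here.

# A Precision Budgets: Proofs

## A.1 Standard inequalities

**Gaussian Hölder inequality** (Chen et al., 2015, Theorem 1). Let $Z_1,\dots,Z_r$ be jointly Gaussian, each with law $\pi$, and with joint covariance at most $s\,h^{-2}I_{rd}$. For measurable $z\ge0$,

$$\mathbb E\prod_{l=1}^rz(Z_l)\le\|z\|_s^r. \tag{7}$$

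For two vectors with scalar correlation, this is the hypercontractive inequality of Nelson (1973).

**Lower tail** (Maurer, 2003). For independent $\xi_l\ge0$ and $t>0$,

$$\Pr\Big(\sum_l\xi_l\le\sum_l\mathbb E\xi_l-t\Big)\le\exp\Big(-\frac{t^2}{2\sum_l\mathbb E\xi_l^2}\Big). \tag{8}$$

**Matrix Bernstein inequality** (Tropp, 2012, Theorem 1.4). For independent centered Hermitian $n\times n$ matrices with $\|A_l\|\le R$ and $\|\sum_l\mathbb EA_l^2\|\le V$,

$$\Pr\Big(\Big\|\sum_lA_l\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2}{2V+2Rt/3}\Big). \tag{9}$$

## A.2 Moments of a layered feature

A *path* is a tuple $a\in[M]^p$. Expanding (1) gives

$$\psi[f]=M^{-p/2}\sum_ac_a\psi(\omega_a),\qquad \omega_a=\sum_{j=1}^p\omega_{j,a_j},\qquad c_a=v_{a_1}u_{a_p}\prod_{j=1}^{p-1}G_j(a_{j+1},a_j).$$

Each $\omega_a$ has law $\pi$. The coefficients are independent of the frequencies, and $\mathbb Ec_a\overline{c_b}=\mathbf 1\{a=b\}$. Hence square-integrable symbols satisfy

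$$\mathbb E\langle\psi[f],\psi'[f]\rangle=\langle\psi,\psi'\rangle_{L^2(\pi)}. \tag{10}$$

For an $r$-tuple of paths $\mathbf a=(a^1,\dots,a^r)$, consider the multiplicities of the values $a_j^1,\dots,a_j^r$ in layer $j$. Let $t_j(\mathbf a)$ be the largest multiplicity, and let $\Gamma_j(\mathbf a)$ be the product of their factorials. Put $s(\mathbf a)=p^{-1}\sum_jt_j(\mathbf a)\in[1,r]$.

**Lemma A.1** (Collision bound)**.** *For all $p,M\ge1$, $r\ge2$, and symbols with $\|z_\psi\|_r<\infty$,*

$$\mathbb E|\psi[f]|^{2r}\le r!\ \mathbb E_{\mathbf a}\Big[\|z_\psi\|_{s(\mathbf a)}^r\prod_{j=1}^p\Gamma_j(\mathbf a)\Big], \tag{11}$$

*where $\mathbf a$ consists of $r$ independent uniform paths.*

*Proof.* Expansion gives

$$\mathbb E|\psi[f]|^{2r}=M^{-pr}\sum_{\mathbf a,\mathbf b}W(\mathbf a,\mathbf b)\ \mathbb E\prod_{l=1}^r\langle\psi(\omega_{a^l}),\psi(\omega_{b^l})\rangle,\qquad W(\mathbf a,\mathbf b)=\mathbb E\prod_{l=1}^rc_{a^l}\overline{c_{b^l}}.$$

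*Coefficients.* Apply the complex Wick formula to each of the $p+1$ arrays $v,G_1,\dots,G_{p-1},u$. It shows that $W(\mathbf a,\mathbf b)$ counts the tuples $(\tau_0,\dots,\tau_p)$ of permutations of $[r]$ for which

$$b_j^l=a_j^{\tau_{j-1}(l)}=a_j^{\tau_j(l)}\qquad(1\le j\le p,\ 1\le l\le r).$$

Fix $\mathbf a$. There are $r!$ choices of $\tau_0$. Given $\tau_{j-1}$, the second equality permits exactly $\Gamma_j(\mathbf a)$ choices of $\tau_j$. The permutations then determine $\mathbf b$. Thus $W\ge0$ and

$$\sum_{\mathbf b}W(\mathbf a,\mathbf b)=r!\prod_j\Gamma_j(\mathbf a).$$

If $W(\mathbf a,\mathbf b)>0$, each layer of $\mathbf b$ rearranges the same layer of $\mathbf a$. In particular, $s(\mathbf b)=s(\mathbf a)$.

*Frequencies.* The joint covariance of $(\omega_{a^l})_{l\le r}$ is

$$\frac1{ph^2}\sum_{j=1}^pE_j\otimes I_d,\qquad E_j(l,l')=\mathbf 1\{a_j^l=a_j^{l'}\}.$$

After reordering, $E_j$ is block diagonal with all-ones blocks, so its norm is $t_j(\mathbf a)$. The covariance is therefore at most $s(\mathbf a)h^{-2}I$. When $W(\mathbf a,\mathbf b)>0$, Cauchy–Schwarz and (7) give

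$$\Big|\mathbb E\prod_l\langle\psi(\omega_{a^l}),\psi(\omega_{b^l})\rangle\Big|\le\Big(\mathbb E\prod_lz_\psi(\omega_{a^l})\Big)^{1/2}\Big(\mathbb E\prod_lz_\psi(\omega_{b^l})\Big)^{1/2}\le\|z_\psi\|_{s(\mathbf a)}^r.$$

Summing over $\mathbf b$ proves (11). □

*Proof of Theorem 1.* The second-moment identity is (10). Let $\bar q$ be the maximum in (3), so that $\|z_\psi\|_1\le\bar q$ and $\|z_\psi\|_r\le N\bar q$. For $1\le s\le r$, interpolation gives

$$\|z_\psi\|_s\le\bar q\,N^{(1-1/s)/(1-1/r)}\le\bar q\,N^{2(s-1)}.$$

Let $C_j$ be $r$ minus the number of distinct values in layer $j$. Then $t_j-1\le C_j$. Since $p\ge2r\log N$,

$$\|z_\psi\|_{s(\mathbf a)}^r\le\bar q^{\,r}\exp\Big(\frac{2r\log N}p\sum_j(t_j-1)\Big)\le\bar q^{\,r}\prod_je^{C_j}.$$

The layers of $\mathbf a$ are independent, so the right side of (11) is at most $r!\,\bar q^{\,r}(\mathbb E\,\Gamma_1e^{C_1})^p$.

Reveal the values in one layer sequentially. Suppose that $l$ have been revealed, with nonzero multiplicities $n_1,n_2,\dots$. A new value leaves $\Gamma_1e^{C_1}$ unchanged, while repeating value $i$ multiplies it by $e(n_i+1)$. The expected multiplier is at most

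$$1+\frac eM\sum_i(n_i+1)\le1+\frac{2el}M.$$

Multiplying over $l=1,\dots,r-1$ and using $M\ge4pr$ gives

$$(\mathbb E\,\Gamma_1e^{C_1})^p\le\exp\{e\,pr(r-1)/M\}\le e^{e(r-1)/4}\le2^{r-1}.\qquad\square$$

## A.3 Signal-relative and root-$n$ estimation

*Proof of Theorem 2.* Conditional unbiasedness follows from (10).

Every row satisfies

$$\|z_y\|_2\le\sqrt3\,q(y). \tag{12}$$

For WSD and KSD, $z_y$ is a nonnegative constant plus a sum of squares of centered Gaussian variables, so (12) follows from Minkowski's inequality. For MMD, put $\beta=k(X,X')\in[0,1]$. Then $q(y)=2(1-\beta)$, and

$$\|z_y\|_2^2=6-8\beta+2\beta^4=2(1-\beta)^2(3+2\beta+\beta^2)\le3q(y)^2.$$

Jensen's and Minkowski's inequalities now give $\|z_\mu\|_2\le\sqrt3S$.

Apply Theorem 1 with $r=2$ and $N=2n$, both to $\mu$ and to each fixed row. Set $S_f=\mathbb E_y|y[f]|^2$. Using Minkowski's inequality for the average over rows, we obtain

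$$\mathbb E|\mu[f]|^4\le4\max\{q,S/n\}^2,\qquad \mathbb ES_f^2\le4S^2. \tag{13}$$

Condition on $f$ and regard $y[f]$ as a real vector. Its mean is $\mu[f]$, and its covariance $\Sigma$ has trace at most $S_f$. For $2\le b\le n$, the U-statistic variance formula gives

$$\mathbb E[(U_b^f)^2\mid f]=|\mu[f]|^4+\frac{4\langle\mu[f],\Sigma\mu[f]\rangle}b+\frac{2\|\Sigma\|_{\rm HS}^2}{b(b-1)}\le|\mu[f]|^4+\frac{4|\mu[f]|^2S_f}b+\frac{4S_f^2}{b^2}.$$

By (13) and Cauchy–Schwarz,

$$\mathbb E(U_b^f)^2\le36\max\{q,S/b\}^2. \tag{14}$$

Given the rows, the $m$ terms of $\widehat U$ are iid with mean $U_n$. Hence $\Delta R\le\mathbb E(U_n^f)^2/m$, which proves (4). The operation count follows from (2) and the cost of (1). □

*Proof of Corollary 1.* Use the depth and width of Theorem 2.

*Pilot.* Let $\bar y$ be the average of the first $n$ rows. With $m=\lceil32\log n\rceil$ features, compute

$$t=\max\Big\{\frac Sn,\ \frac1m\sum_l|\bar y[f_l]|^2\Big\}.$$

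By (10), $\mathbb Et\le q+2S/n$. I claim that $\mathbb E(q^2/t)\le17q$. This is immediate when $q\le S/n$. Otherwise, (8) and (13) give

$$\Pr\Big(\frac1m\sum_l|\mu[f_l]|^2\le\frac q2\Big)\le e^{-m/32}\le\frac1n\le\frac S{nq}.$$

Markov's inequality and (10) give

$$\Pr\Big(\frac1m\sum_l|(\bar y-\mu)[f_l]|^2\ge\frac q8\Big)\le\frac{8S}{nq}.$$

Outside these two events, the triangle inequality yields $t\ge(\sqrt{q/2}-\sqrt{q/8})^2=q/8$. Since $t\ge S/n$ always, $\mathbb E(q^2/t)\le8q+9q$.

*Second stage.* Set $b=\max\{2,\lceil S/t\rceil\}$. Then $b\le n$ and $S/t\le b\le2+S/t$. Form $\lfloor n/b\rfloor\ge n/(2b)$ disjoint blocks from the remaining rows. Compute $U_b^f$ on each block with a fresh feature, and let $\widehat q$ be the average.

Given the pilot, the block estimates are independent and unbiased for $q$. By (14),

$$\mathbb E(\widehat q-q)^2\le\frac{72}n\,\mathbb E\Big(bq^2+\frac{S^2}b\Big)\le\frac{72S}n\,\mathbb E\Big(2q+\frac{q^2}t+t\Big)\le\frac{CS}n\max\{q,S/n\}.$$

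Take $\widehat\theta=\sqrt{\max\{\widehat q,0\}}$. For $q\ge S/n$, use $(\widehat\theta-\sqrt q)^2\le(\widehat q-q)^2/q$. For $q<S/n$, use $(\widehat\theta-\sqrt q)^2\le|\widehat q-q|$ and Cauchy–Schwarz. Both give the stated risk.

The pilot evaluates $O(\log n)$ features per row, and the second stage at most one. Drawing a feature has the same order of cost as evaluating it once. □

## A.4 Spectral approximation

*Proof of Theorem 3.* Put $T=(K+\lambda I)^{-1/2}$ and consider the symbol

$$\psi(\omega)=T\,(e^{i\omega\cdot x_j})_{j\le n}.$$

It satisfies $z_\psi\le n/\lambda$ and $q(\psi)=\operatorname{tr}(TKT)\le s$. By (10), the vector $\xi=\psi[f]$ has $\mathbb E\xi\xi^*=TKT\preceq I$.

Take $r=\lceil C_0\ell\rceil$, $N=2+n/\lambda$, $p=\lceil2r\log N\rceil$ and $M=4pr$. Set $R=2ers$. Theorem 1 gives $\mathbb E|\xi|^{2r}\le(2rs)^r=(R/e)^r$. Therefore

$$\Pr(|\xi|^2>R)\le e^{-r},\qquad \mathbb E\big[|\xi|^2\mathbf 1\{|\xi|^2>R\}\big]\le Re^{-r}.$$

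Let $m=\lceil10R\varepsilon^{-2}\log(4n/\delta)\rceil$. Because $s\le n$, a sufficiently large absolute $C_0$ ensures $me^{-r}\le\delta/2$ and $Re^{-r}\le\varepsilon/2$.

Put $H_l=\xi_l\xi_l^*\mathbf 1\{|\xi_l|^2\le R\}$. Then

$$\|\mathbb EH_l-TKT\|\le\varepsilon/2,\qquad \|H_l-\mathbb EH_l\|\le R,\qquad \mathbb EH_l^2\preceq RI.$$

By (9), the average of the $H_l$ is within $\varepsilon/2$ of its mean, except with probability $2ne^{-m\varepsilon^2/(10R)}\le\delta/2$. No term is truncated, except with probability $\delta/2$. On the remaining event,

$$\Big\|\frac1m\sum_l\xi_l\xi_l^*-TKT\Big\|\le\varepsilon.$$

Taking entrywise real parts does not increase the operator norm. Thus $\|T(\widehat K-K)T\|\le\varepsilon$, which is (5). □

## A.5 Scale mixtures

*Proof of Theorem 4.* The proof replaces $\varrho$ by a finite positive measure and then combines the moment bounds of its components.

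*Quadrature.* A WSD or KSD row has the form $y[f]=af(x)+B\nabla f(x)$, with a real vector $a$ and a real matrix $B$. Put $\zeta=x-x'$. At scale $t$, two such rows have inner product

$$e^{-t|\zeta|^2/2}\big\{a\cdot a'+t(a\cdot B'\zeta-a'\cdot B\zeta)+t\operatorname{tr}(B^\top B')-t^2(B\zeta)\cdot(B'\zeta)\big\}. \tag{15}$$

The squared norm of the row under $k$ is $|a|^2+\|B\|_F^2\int t\,\varrho(dt)$. For $\kappa=1$, let $\Phi(t)$ be (15) divided by the product of the two row norms; zero rows can be ignored. For $\kappa=0$, let $\Phi(t)=e^{-t|\zeta|^2/2}$.

The function $\Phi$ is entire. On the disc $|t-3T/2|\le T$, we have $\operatorname{Re}t\ge T/2$ and $|t|\le5T/2$. Hence $|\Phi|\le C_\varrho(1+T)^\kappa$ there, uniformly in the rows and the dimension. By Cauchy's estimates, its degree-$D$ Taylor polynomial at $3T/2$ has error at most $C_\varrho(1+T)^\kappa2^{-D}$ on $[T,2T]$.

Carathéodory's theorem gives a positive measure on at most $D+1$ points of $[T,2T]$ that matches the moments of $\varrho|_{[T,2T)}$ through degree $D$. Make this replacement on each dyadic interval in $[2^{-D},2^D)$, and discard the remaining mass. The moment assumption bounds the total error in $\int\Phi\,d\varrho$ by $C_\varrho(2^{-D}+2^{-cD})$.

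Thus, for $0<\alpha\le1/2$, there is a kernel

$$\widetilde k(x,x')=\sum_{j=1}^Jw_je^{-t_j|x-x'|^2/2},\qquad w_j\ge0,\quad\sum_jw_j\le1,\quad J=O(\log^2(1/\alpha)),$$

whose quadrature error is at most $\alpha$ for every such $\Phi$.

*Moments.* Let $F=\sum_j\sqrt{w_j}f_j$, where the $f_j$ are independent layered features at bandwidths $t_j^{-1/2}$. Then (10) holds for $F$ and $\widetilde k$. Let $\bar q_j$ be the maximum in (3) at scale $j$.

Expand $|\psi[F]|^{2r}$ over $r$ unconjugated and $r$ conjugated scale indices. The law of each $f_j$ is invariant under multiplication by a unit complex number. A term therefore has zero mean unless the two index lists are rearrangements of each other. If the first list contains scale $j$ exactly $r_j$ times, there are $r!/\prod_jr_j!$ possible second lists. Independence and Theorem 1 bound each resulting term by $2^{r-1}\prod_jr_j!\,(w_j\bar q_j)^{r_j}$. Summing over the first list gives

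$$\mathbb E|\psi[F]|^{2r}\le2^{r-1}r!\Big(\sum_jw_j\bar q_j\Big)^r. \tag{16}$$

Each $\bar q_j$ is at most the sum of the two entries in its maximum. Using (16) in place of (3), Sections A.3 and A.4 therefore apply to $\widetilde k$ with changed absolute constants.

*Return to $k$.* Tildes denote quantities for $\widetilde k$. The quadrature bound gives

$$|\widetilde q-q|\le2\alpha S,\qquad \mathbb E\,\widetilde q(y)\le2S,\qquad \mathbb E(\widetilde U_n-U_n)^2\le4\alpha^2S^2.$$

For Theorem 2, take $\alpha=1/(n\sqrt m)$. For Corollary 1, take $\alpha=1/n$ and use $|\sqrt{\widetilde q}-\sqrt q|^2\le|\widetilde q-q|$.

For Theorem 3, take $\alpha=\min\{1/2,\varepsilon\lambda/(4n^2)\}$. Then $\|\widetilde K-K\|\le\varepsilon\lambda/(4n)$, and eigenvalue perturbation bounds the statistical dimension of $\widetilde K$ by $\min\{s+1,n\}$. Applying the result for $\widetilde k$ at tolerance $\varepsilon/2$ gives (5), because $(\varepsilon/2)(1+\varepsilon/4)+\varepsilon/4\le\varepsilon$. □

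## A.6 Depth threshold

*Proof of Proposition 1.* The upper bound uses Lemma A.1 directly. Both lower bounds use one family of signals.

*Upper bound in (b).* Suppose $z_\psi\le4$, and put $\bar q=\max\{q(\psi),1/n\}$. Interpolation gives $\|z_\psi\|_{1+\rho}\le\bar q(4n)^{\rho/(1+\rho)}$. Two uniform paths agree in $O\sim\mathrm{Binomial}(p,1/M)$ layers. Since $O/(p+O)\le O/(p+1)$, Lemma A.1 gives

$$\mathbb E|\psi[f]|^4\le2\,\mathbb E\big[2^O\|z_\psi\|_{1+O/p}^2\big]\le2\bar q^2\Big(1+\frac{2(4n)^{2/(p+1)}}M\Big)^p.$$

For $M=\lceil4p(4n)^{2/(p+1)}\rceil$, this is at most $4\bar q^2$. Applying it to MMD rows and their mean proves (13) with $S=2$, and hence (4). Thus $m=\lceil144/\varepsilon^2\rceil$ suffices for $q\ge1/n$.

*Test signals.* By rescaling and placing the laws on a coordinate axis, assume $h=d=1$. Let $\phi_L$ be the $N(0,L^2)$ density. For $L\ge2$ and $1\le a\le L$, give $P$ and $Q$ the densities $(1\pm\sin ax)\phi_L(x)$. Then

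$$z_\mu(\omega)=\big(e^{-L^2(\omega-a)^2/2}-e^{-L^2(\omega+a)^2/2}\big)^2.$$

On $I_a=[a-1/L,a]$, we have $z_\mu\ge1/3$. With $c_0=1/(3\sqrt{2\pi})$, Gaussian integration gives

$$\frac{c_0e^{-a^2/2}}L\le\int_{I_a}z_\mu\,d\pi\le q\le\frac2{\sqrt{1+2L^2}}\exp\Big(-\frac{a^2L^2}{1+2L^2}\Big)\le\frac{2e^{-a^2/2}}L. \tag{17}$$

Averaging over the rows and applying Jensen's inequality bounds $m\Delta R$ below by the variance of one feature's population estimate. That estimate is $(\pi/\nu)z_\mu$ in (a) and $|\mu[f]|^2$ in (b).

*Part (a).* Take $L=c_0e^{-2}n$ and $a=1+j/L$ for $1\le j\le\lfloor L\rfloor$. By (17), all these signals have $q\ge1/n$. Their intervals have disjoint interiors, so one has $\nu(I_a)\le1/\lfloor L\rfloor$. For that signal, Cauchy–Schwarz gives

$$\int\frac{(\pi z_\mu)^2}\nu\ge\frac{(\int_{I_a}z_\mu\,d\pi)^2}{\nu(I_a)}\ge(c_0/2)^2\lfloor L\rfloor q^2.$$

Subtracting $q^2$ yields $m\Delta R\ge cnq^2$ for large $n$.

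*Lower bound in (b).* Take $L=a$, where $c_0e^{-a^2/2}/a=1/n$. For large $n$, we have $2\le a\le\sqrt{2\log n}$ and $q\ge1/n$.

Given everything except $u$, the scalar $\mu[f]$ is complex Gaussian. Given only the frequencies, its squared modulus has mean $Z=M^{-p}\sum_{b\in[M]^p}z_\mu(\omega_b)$. Jensen's inequality gives $\mathbb E|\mu[f]|^4\ge2\mathbb EZ^2$. Since $\mathbb EZ=q$, it follows that $\operatorname{Var}(|\mu[f]|^2)\ge\mathbb EZ^2$.

Let $H(\rho)=\mathbb Ez_\mu(\omega)z_\mu(\omega')$ for standard normals with correlation $\rho$. Its Hermite expansion has nonnegative coefficients, so $H$ is nondecreasing on $[0,1]$. Hence

$$\mathbb EZ^2=\mathbb EH(O/p)\ge\Pr(O\ge1)H(1/p)\ge H(1/p)/M.$$

For $0\le\rho\le1/2$, the joint density on $I_a^2$ is

$$\frac1{2\pi\sqrt{1-\rho^2}}\exp\Big\{-\frac{(\omega+\omega')^2}{4(1+\rho)}-\frac{(\omega-\omega')^2}{4(1-\rho)}\Big\}\ge c\,e^{-a^2/(1+\rho)}.$$

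The square $I_a^2$ has area $a^{-2}$, so (17) gives $H(1/p)\ge cq^2e^{a^2/(p+1)}$ for $p\ge2$. For $p=1$, the same bound follows from $H(1)\ge ce^{-a^2/2}/a$.

Finally, $e^{a^2/2}=c_0n/a\ge cn/\sqrt{\log n}$. Signal-relative precision therefore requires

$$mM\ge c\,\varepsilon^{-2}\big(n/\sqrt{\log n}\big)^{2/(p+1)}.$$

Multiplying by $p$ completes (6). □

# B Scope of the Guarantees

**Cost model.** Operation counts use real arithmetic, with unit cost for a Gaussian draw and a complex exponential. They exclude the generation of rows, including velocity and score evaluations. The quadrature in Theorem 4 is treated as precomputed for the kernel and tolerance. The constants are not optimized, and I report no experiments.

**Precision.** Theorem 1 concerns each symbol chosen independently of the features. Theorem 3 is simultaneous over weight vectors on a fixed point set. Relative error is guaranteed only above the stated floors, and lowering a floor has polylogarithmic cost.

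**Lower bounds.** Proposition 1 concerns the two specified feature families. It does not show that $\log^2n$ is optimal among all constructions. On the scalar periodic class of Anonymous (2026), that paper's $\sqrt{\log n}$ budget remains smaller.

# C Related Work and Attribution

**Frequency budgets.** Fourier features are due to Rahimi & Recht (2007). The signal-relative criterion, the conditional variance comparison used for (14), and the disjoint-peak argument in Proposition 1(a) follow Anonymous (2026). Choi & Kim (2024) relate feature moments to testing power. Choi et al. (2026) obtain a subquadratic minimax test using trapezoidal quadrature and prefix sums. Their criterion is the power of the exact test, which differs from the one studied here.

**Sketches.** The closest results are those of Phillips & Tai (2020) and Ahle et al. (2020). The first gives almost-relative error for Gaussian kernel distances. The second gives oblivious spectral approximations whose size is nearly linear in the statistical dimension, following Avron et al. (2017). Both truncate a power series, so their cost grows polynomially with the data radius measured in bandwidths. Theorems 1 and 3 have no radius dependence, which also permits the rough kernels of Theorem 4. Data-dependent Nyström sampling gives spectral approximations without a radius condition (Musco & Musco, 2017), but for a single quadratic form its cost still grows with the statistical dimension. The fast kernel sums of Backurs et al. (2021) and Shah et al. (2025) concern nonnegative weights.

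**Architecture.** Alternating linear maps with sinusoidal multipliers, and the resulting sumset spectrum, appear in multiplicative filter networks (Fathony et al., 2021) and quantum Fourier models (Schuld et al., 2021). Random tensor projections are studied by Rakhshan & Rabusseau (2020) and are combined with Fourier features for signature kernels by Tóth et al. (2023). Replacing a large independent family by a product of small families also underlies the random product codes of Becker et al. (2016). The new step here is to split the Gaussian spectral law across layers and use (7) to obtain relative moment bounds that are uniform in the signal, radius and dimension.
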